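\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.9in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\inc}[1]{\|#1\|_{\mathcal{A}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Twice the Maximum Degree: A Sharp Rank Threshold in Low-rank Factorization for Semi-random Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Burer-Monteiro factorization of nuclear norm minimization completes a partially observed $n\times n$ matrix by seeking two $n\times p$ factors of least norm that fit the data. We ask how large $p$ must be for the landscape to be benign, meaning that every local minimizer is global and recovers the matrix. For noiseless data with at most $D$ observations in each row and column, we prove that $p>2D(\kappa+1)$ suffices, where $\kappa$ is a local condition number of the convex program at the target. We then consider a $\mu$-incoherent matrix of rank $r$ that is sampled at random with rate at least $C\mu r\log^4 n/n$, after which a monotone adversary reveals any further entries. With high probability the landscape is benign for all $p\geq 5D$, whatever the singular values. It is benign for all $p\geq(2+\eps)D$ if the required rate is multiplied by $\eps^{-8}\sigma_1/\sigma_r$. The constant $2$ is the best possible uniformly in $r$: for each odd $r$ there are perfectly conditioned, incoherent matrices for which an adversary creates spurious local minimizers with $p/D\geq 2r/(r+1)-o(1)$. In contrast with synchronization, revealing correct data can destroy a well-conditioned benign landscape even when $r=1$ and $p=n-1$.
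\end{abstract}

\noindent\textbf{MSC numbers}: 90C26, 90C22, 90C46, 15A83

\section{Introduction}

In matrix completion, we observe
\[
M_{ij},\qquad (i,j)\in\Omega\subseteq[n]\times[n],
\]
and wish to recover the matrix $M\in\RR^{n\times n}$, which has rank $r\geq1$. Write $M=U\Sigma V^{\top}$ for its compact singular value decomposition and $\tau=\sigma_1(M)/\sigma_r(M)$. The matrix is $\mu$-incoherent if all rows of $U$ and $V$ have norm at most $\sqrt{\mu r/n}$. The \emph{degree} $D=D(\Omega)$ is the largest number of observed entries in a row or a column.

\paragraph{Convex relaxation and its low-rank factorization}
Let $\PO$ set the entries outside $\Omega$ to zero. The standard convex method is
\begin{equation}\label{def:nnm}
\min_{X\in\RR^{n\times n}}~\|X\|_*\quad\text{s.t.}\quad\PO(X)=\PO(M).
\end{equation}
It recovers $M$ with high probability when the entries are sampled independently at a rate $q\gtrsim\mu r\log^2n/n$~\cite{CR09,C15}. Applying the Burer-Monteiro factorization~\cite{BM03} to the semidefinite form of~\eqref{def:nnm}, as in~\cite{RFP10}, gives
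\begin{equation}\label{def:bm}
\min_{S,T\in\RR^{n\times p}}~f(S,T):=\tfrac12\left(\|S\|_F^2+\|T\|_F^2\right)\quad\text{s.t.}\quad\PO(ST^{\top})=\PO(M),
\end{equation}
where $p\geq r$. Its quadratic penalty form is matrix factorization with weight decay,
\begin{equation}\label{def:wd}
f_\lambda(S,T):=\tfrac12\|\PO(ST^{\top}-M)\|_F^2+\lambda f(S,T),\qquad\lambda>0.
\end{equation}
We call the landscape of~\eqref{def:bm} \emph{benign} if every local minimizer is global and satisfies $ST^{\top}=M$.

\paragraph{Optimization landscape}
The general theory of the factorization requires $p$ of order $\sqrt{|\Omega|}$, together with a generic or perturbed cost~\cite{BBJN18,BVB20,Ci21}. The landscape results for matrix completion in~\cite{GLM16,GJZ17,CL19} work at $p=r$, but they concern a different objective, which has a tuned penalty on large rows of the factors. They also need uniform sampling, at a rate at least quadratic in $r$ and $\tau$. A rate linear in $r$ is known for particular nonconvex algorithms with a careful initialization~\cite{CLY26}. For weight decay, sharp landscape results are available under the restricted isometry property~\cite{MZ26}, which entrywise sampling does not have.

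Closest to our technique is the work of Liu, Ma and Zhang~\cite{LMZ}, which extends~\cite{MMMO17}. They study semidefinite programs in which the entries on a graph of degree $D$ are confined to intervals containing zero. They show that second order KKT pairs, when these exist, are optimal up to a fraction $O(D/(p-D))$ of the range of the objective. This is an approximation guarantee, and it does not exclude spurious local minimizers.

\paragraph{Local geometry}
For group synchronization, Ling~\cite{L23} found that an exact guarantee can be read off at the global minimizer. In the scalar case, the landscape is benign once $p$ exceeds $2\lambda_{\max}(L)/\lambda_2(L)+1$, where $L$ is the dual certificate. The constants were improved in~\cite{EW24,L26}, and related methods were applied to phase retrieval in~\cite{M25}. Ling asked whether the phenomenon persists in matrix completion, and what the governing quantity or the counterexamples would be. For~\eqref{def:bm} the question reads:
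\[
\text{\em Which features of the data make the factorization~\eqref{def:bm} benign?}
\]
We show that two numbers suffice: a local condition number $\kappa$ and the degree $D$.

\paragraph{Monotone adversaries}
In the semi-random model, a set $\Omega_0$ is sampled at random, and an adversary who knows $M$ and $\Omega_0$ chooses any $\Omega\supseteq\Omega_0$. This cannot hurt~\eqref{def:nnm}. In synchronization, the guarantees for the factorization survive such adversaries with no increase in $p$~\cite{L23,MABB24}. In matrix completion at $p=r$, Cheng and Ge~\cite{CG18} showed that an adversary can create spurious local minimizers of the least squares objective, and proposed to reweight the data first; see~\cite{YZLS22} for other bad patterns at $p=r$. This leaves a second question:
\[
\text{\em How large a rank protects the factorization from a monotone adversary?}
\]
Our answer, in the worst case over $r$ and over the adversary, is $(2+o(1))D$.

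\medskip
To summarize, we prove three results, all for noiseless data. First, for every pattern $\Omega$, the landscape is benign if $p>2D(\kappa+1)$ (Theorem~\ref{thm:kappa}). No genericity or constraint qualification is assumed. Second, in the semi-random model, with high probability $p\geq(4+\eps)D$ suffices if $q\gtrsim\eps^{-2}\mu r\log^4n/n$, and $p\geq(2+\eps)D$ suffices if $q\gtrsim\eps^{-8}\tau\mu r\log^4n/n$ (Theorem~\ref{thm:semi}). Third, no constant below $2$ works for all $r$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}).

\section{Main theorems}

We first fix notation. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|B\|_{2,1}$ is the sum of the Euclidean norms of the rows $B_i$ of $B$. The all-ones matrix of size $k$ is $J_k$. We write $a\lesssim b$ if $a\leq Cb$ for a universal constant $C$, and we assume $n\geq2$. Finally,
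\[
\Pi_U=UU^{\top},\qquad\Pi_V=VV^{\top},\qquad E_{\perp}=(I-\Pi_U)E(I-\Pi_V).
\]

\subsection{Theorem for arbitrary sampling patterns}

The one-sided derivative of the nuclear norm at $M$ in the direction $E$ is
\[
h(E)=\Tr(U^{\top}EV)+\|E_{\perp}\|_*,
\]
and convexity gives $\|M+E\|_*\geq\|M\|_*+h(E)$. The derivative depends only on the two diagonal blocks of $E$, and it is at most the sum of their nuclear norms. We define the \emph{local condition number} $\kappa\geq1$ as the smallest number such that
\begin{equation}\label{def:kappa}
\|U^{\top}EV\|_*+\|E_{\perp}\|_*\leq\kappa\,h(E)\qquad\text{whenever }\PO(E)=0,
\end{equation}
and put $\kappa=\infty$ if there is none.

\begin{theorem}\label{thm:kappa}
Let $M$ and $\Omega$ be arbitrary with $\kappa<\infty$. The landscape of~\eqref{def:bm} is benign if
\[
p>2D(\kappa+1).
\]
\end{theorem}

The number $\kappa$ does not depend on the singular values of $M$, and it cannot increase when $\Omega$ grows. A monotone adversary can therefore worsen the bound only through $D$.

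\paragraph{Example: rank one.}
Here Theorem~\ref{thm:kappa} takes the same form as the synchronization bound of~\cite{L23}, with one additional factor $D$.

\begin{corollary}\label{cor:one}
Let $M=\sigma_1uv^{\top}$ with unit vectors $u,v$. Suppose that $Y$ is supported on $\Omega$ and
\[
L=\begin{bmatrix}I&-Y\\-Y^{\top}&I\end{bmatrix}\succeq0,\qquad L\begin{bmatrix}u\\v\end{bmatrix}=0,\qquad\lambda_2(L)>0,
\]
where $\lambda_2$ is the second smallest eigenvalue. Then~\eqref{def:bm} is benign if $p>2D\,\lambda_{\max}(L)/\lambda_2(L)$.
\end{corollary}

Indeed, the eigenvalues of $L$ are $1\pm\sigma_i(Y)$. Hence $\lambda_{\max}(L)=2$ and $Y=uv^{\top}+Y_{\perp}$ with $\gamma:=\|Y_{\perp}\|=1-\lambda_2(L)$. If $\PO(E)=0$, then $\lag Y,E\rag=0$, so $|u^{\top}Ev|\leq\gamma\|E_{\perp}\|_*$. Thus $\kappa\leq(1+\gamma)/(1-\gamma)$, that is, $\kappa+1\leq\lambda_{\max}(L)/\lambda_2(L)$.

\subsection{Theorems at the sharp threshold}

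Since $\kappa\geq1$, Theorem~\ref{thm:kappa} never reaches below $4D$. To go further we use a stronger local condition. Let $\nu>0$ bound the row norms of $U$ and $V$, and define
\[
\mathcal{A}=\{A\in\RR^{n\times r}:\|A\|\leq1,~\max_i\|A_i\|\leq\nu\},\qquad\inc{E}=\max_{A,B\in\mathcal{A}}\lag E,AB^{\top}\rag.
\]
This is a norm, which measures the correlation of $E$ with incoherent matrices. We say that $\Omega$ has the \emph{null space property} with constant $\eta$ if
\begin{equation}\label{def:nsp}
\inc{E}\leq\eta\|E_{\perp}\|_*\qquad\text{whenever }\PO(E)=0.
\end{equation}
Taking $A=UO$ with $O$ orthogonal and $B=V$ shows that $\|U^{\top}EV\|_*\leq\inc{E}$. For $\eta<1$, the property therefore implies
\begin{equation}\label{eq:kappaeta}
h(E)\geq(1-\eta)\|E_{\perp}\|_*~\text{ whenever }\PO(E)=0,\qquad\kappa+1\leq\frac{2}{1-\eta}.
\end{equation}

\begin{theorem}\label{thm:two}
Let $0<\eps\leq1$, and suppose that~\eqref{def:nsp} holds with $\eta\leq10^{-6}\eps^4/\sqrt{\tau}$. The landscape of~\eqref{def:bm} is benign if
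\[
p\geq(2+\eps)D.
\]
\end{theorem}

\paragraph{Example: weight decay.}
Both theorems have a consequence for the smooth objective~\eqref{def:wd}. A second order critical point (SOCP) is a point where the gradient vanishes and the Hessian is positive semidefinite.

\begin{corollary}\label{cor:wd}
Under the assumptions of Theorem~\ref{thm:kappa} or of Theorem~\ref{thm:two}, including the bound on $p$,
\[
\lim_{\lambda\downarrow0}~\sup\left\{\|ST^{\top}-M\|_F:(S,T)\text{ is a SOCP of }f_\lambda\right\}=0.
\]
\end{corollary}

\paragraph{Example: random and semi-random sampling.}
Let $M$ be a fixed $\mu$-incoherent matrix, take $\nu=\sqrt{\mu r/n}$, and let $\Omega_0$ contain each entry independently with probability $q$. The usual dual certificate controls the correlation of $E$ with the single matrix $UV^{\top}$. We need to control all incoherent matrices at once, and this is still possible at a rate linear in $r$.

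\begin{proposition}\label{prop:nsp}
There is a universal constant $C_0$ such that, if $0<\eta\leq1$ and $q\geq C_0\eta^{-2}\mu r\log^4n/n$, then $\Omega_0$ satisfies~\eqref{def:nsp} with probability at least $1-n^{-10}$.
\end{proposition}

The null space property passes from $\Omega_0$ to each of its supersets. Part (a) of the next theorem now follows from Theorem~\ref{thm:kappa} and~\eqref{eq:kappaeta} with $\eta=\eps/6$, since $4/(1-\eps/6)<4+\eps$. Part (b) follows from Theorem~\ref{thm:two}.

\begin{theorem}[\bf Benign landscape in the semi-random model]\label{thm:semi}
Let $M$ be $\mu$-incoherent of rank $r$, and let $0<\eps\leq1$. For a universal constant $C$, each of the following holds with probability at least $1-n^{-10}$.
\begin{enumerate}
\item[(a)] If $q\geq C\eps^{-2}\mu r\log^4n/n$, then~\eqref{def:bm} is benign for all $\Omega\supseteq\Omega_0$ and all $p\geq(4+\eps)D(\Omega)$.
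\item[(b)] If $q\geq C\eps^{-8}\tau\mu r\log^4n/n$, then~\eqref{def:bm} is benign for all $\Omega\supseteq\Omega_0$ and all $p\geq(2+\eps)D(\Omega)$.
\end{enumerate}
\end{theorem}

Without an adversary, $D\leq2qn$ with high probability by Chernoff's inequality. At the smallest rate allowed in (a), a rank $p$ of order $\mu r\log^4n$ is then enough, whereas $\sqrt{|\Omega|}$ exceeds $\sqrt n$. Compared with~\cite{GLM16,GJZ17,CL19}, the rate in (a) is linear in $r$ and free of $\tau$, and the objective is unmodified. The price is a larger $p$ and more logarithmic factors.

\paragraph{Example: an adversary that attains the threshold.}
The next result is deterministic.

\begin{theorem}[\bf Spurious minimizers from correct data]\label{thm:lower}
Let $r$ be odd, let $k\geq3$, and let $n$ be a multiple of $rk$. Put
\[
M=I_r\otimes J_{n/r},\qquad p=r(k-1),
\]
so that $\mu=\tau=1$. For every $\Omega_0$ with $D(\Omega_0)\leq k/2$, there is a set $\Omega\supseteq\Omega_0$ with
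\[
D(\Omega)\leq\frac{(r+1)k}{2}+D(\Omega_0)
\]
for which~\eqref{def:bm} has a local minimizer of value $(k-1)\|M\|_*$. For this $\Omega$ and all sufficiently small $\lambda>0$, the function $f_\lambda$ also has a local minimizer that is not global.
\end{theorem}

\begin{corollary}[\bf The constant $2$ is optimal]\label{cor:sharp}
Fix $0<\eps<1$ and an odd $r$ with $r+1>2/\eps$. Let $n=rk^2$ and $q=\log^5n/n$, and take $M$ and $p$ as in Theorem~\ref{thm:lower}. With probability tending to one as $k\to\infty$, the landscape is benign for $\Omega_0$, but it is not benign for some $\Omega\supseteq\Omega_0$ with $p\geq(2-\eps)D(\Omega)$.
\end{corollary}

To see this, note that $q$ meets both conditions of Theorem~\ref{thm:semi} for large $k$, and that $D(\Omega_0)\leq2\log^5n=o(k)$ with high probability. So $\Omega_0$ is benign at rank $p$, while Theorem~\ref{thm:lower} gives a bad superset with $p/D(\Omega)\geq2r/(r+1)-o(1)$. The same argument with $r=1$ and $k=n$ shows that an adversary can spoil a benign landscape at $p=n-1$. In these examples $\kappa\to1$, by Proposition~\ref{prop:nsp} and~\eqref{eq:kappaeta}. Hence no bound on $p$ in terms of $\kappa$ and $r$ alone can replace Theorem~\ref{thm:kappa}.

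We close with what is not settled here. For a fixed odd $r$, the best constant lies between $2r/(r+1)$ and $2$, and we do not determine it. Our lower bound uses the adversary, so a smaller rank may suffice for purely random patterns. We do not know whether the factor $\tau$ in Theorem~\ref{thm:semi}(b) is needed, or whether the product $D\kappa$ in Theorem~\ref{thm:kappa} is optimal for large $\kappa$. We also make no claim about running times.

\section{Proofs}

The positive results are proved in two steps. We first use curvature to show that, when $p>2D$, every local minimizer has a Lagrange multiplier of bounded operator norm. We then use the local geometry at $M$ to show that a KKT point with such a multiplier must factor $M$. Random sampling is treated in Section~\ref{ss:nsp}, and the lower bound in Section~\ref{ss:lower}.

For $\rho\geq1$, call a feasible point $(S,T)$ of~\eqref{def:bm} \emph{$\rho$-critical} if there is a matrix $Y$ supported on $\Omega$ with
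\begin{equation}\label{eq:kkt}
YT=S,\qquad Y^{\top}S=T,\qquad\|Y\|\leq\rho.
\end{equation}
With $Y=\lambda^{-1}\PO(M-ST^{\top})$, the gradient of $f_\lambda/\lambda$ is $(S-YT,\,T-Y^{\top}S)$, and its Hessian is the quadratic form
\begin{equation}\label{eq:hess}
\|\dot S\|_F^2+\|\dot T\|_F^2-2\lag Y,\dot S\dot T^{\top}\rag+\lambda^{-1}\|\PO(\dot ST^{\top}+S\dot T^{\top})\|_F^2.
\end{equation}

\subsection{Proof of Theorems~\ref{thm:kappa} and~\ref{thm:two} and Corollary~\ref{cor:wd}}

The first lemma moves each row orthogonally to its neighbors, as in~\cite{LMZ}; such directions go back to~\cite{MMMO17}. Here we aim them at the top singular vectors of the multiplier.

\begin{lemma}\label{lem:curv}
Let $p>2D$, $S,T\in\RR^{n\times p}$, $Y\in\RR^{n\times n}$ and $\theta\geq0$. Suppose that
$2\lag Y,\dot S\dot T^{\top}\rag\leq\theta(\|\dot S\|_F^2+\|\dot T\|_F^2)$ on the subspace
\[
\mathcal{V}=\{(\dot S,\dot T):\PO(\dot ST^{\top})=\PO(S\dot T^{\top})=0\}.
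\]
Then $\|Y\|\leq\theta p/(p-2D)$.
\end{lemma}

\begin{proof}
The orthogonal projection $\Pi$ onto $\mathcal{V}$ acts on each row separately. It projects $\dot S_i$ onto the orthogonal complement of $\{T_j:(i,j)\in\Omega\}$, and $\dot T_j$ onto that of $\{S_i:(i,j)\in\Omega\}$. Each of these projections has rank at least $p-D$.

Let $a,b$ be unit top singular vectors of $Y$, and put $\xi_l=(ae_l^{\top},be_l^{\top})/\sqrt2$ for $1\leq l\leq p$. Then
\[
\sum_{l=1}^p\|\Pi\xi_l\|^2\geq\frac{p-D}{2}\left(\|a\|^2+\|b\|^2\right)=p-D,
\]
so some $\xi=\xi_l$ has $\alpha:=\|\Pi\xi\|^2\geq1-D/p$. Write $\Pi\xi=\alpha\xi+\zeta$, where $\zeta\perp\xi$ and $\|\zeta\|^2=\alpha-\alpha^2$. The self-adjoint operator $\mathcal{Y}(\dot S,\dot T)=(Y\dot T,Y^{\top}\dot S)$ has norm $\|Y\|$ and quadratic form $2\lag Y,\dot S\dot T^{\top}\rag$, and $\mathcal{Y}\xi=\|Y\|\xi$. Therefore
\[
\theta\alpha\geq\lag\mathcal{Y}\Pi\xi,\Pi\xi\rag\geq\|Y\|\alpha^2-\|Y\|(\alpha-\alpha^2)=\|Y\|\alpha(2\alpha-1).
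\]
The claim follows because $2\alpha-1\geq1-2D/p>0$.
\end{proof}

The feasible set of~\eqref{def:bm} can be singular, so multipliers need not exist a priori. We obtain them by the classical penalty argument~\cite{B99}, with Lemma~\ref{lem:curv} in place of a constraint qualification.

\begin{lemma}\label{lem:mult}
Let $p>2D$ and $\rho=p/(p-2D)$.
\begin{enumerate}
\item[(a)] Every local minimizer of~\eqref{def:bm} is $\rho$-critical.
\item[(b)] The SOCPs of $f_\lambda$ are bounded uniformly in $\lambda$, and all their limit points as $\lambda\downarrow0$ are $\rho$-critical.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $w_0=(S,T)$ minimizes $f$ over the feasible points of a closed ball centered at $w_0$. Let $w_\lambda=(S_\lambda,T_\lambda)$ minimize $f_\lambda(w)/\lambda+\|w-w_0\|^4$ over this ball. The minimum is at most $f(w_0)$. Hence any limit point $w$ of $w_\lambda$ as $\lambda\downarrow0$ is feasible and satisfies $f(w)+\|w-w_0\|^4\leq f(w_0)$, which forces $w=w_0$. So $w_\lambda\to w_0$, and $w_\lambda$ is an interior minimizer for small $\lambda$.

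The gradient and Hessian of the quartic term at $w_\lambda$ tend to zero. Put $Y_\lambda=\lambda^{-1}\PO(M-S_\lambda T_\lambda^{\top})$. The first order condition gives $S_\lambda-Y_\lambda T_\lambda\to0$ and $T_\lambda-Y_\lambda^{\top}S_\lambda\to0$. The last term of~\eqref{eq:hess} vanishes on $\mathcal{V}$, so Lemma~\ref{lem:curv} applies at $w_\lambda$ with $\theta=1+o(1)$. Thus $\|Y_\lambda\|\leq\rho+o(1)$, and any limit point of $Y_\lambda$ satisfies~\eqref{eq:kkt}.

(b) At a SOCP of $f_\lambda$, the matrix $Y=\lambda^{-1}\PO(M-ST^{\top})$ satisfies~\eqref{eq:kkt}, by Lemma~\ref{lem:curv} with $\theta=1$. Consequently $\|\PO(ST^{\top}-M)\|\leq\lambda\rho$ and
\[
\|S\|_F^2=\|T\|_F^2=\lag Y,ST^{\top}\rag=\lag Y,M\rag-\lambda\|Y\|_F^2\leq\rho\|M\|_*.
\]
Passing to convergent subsequences of $(S,T,Y)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $(S,T)$ be $\rho$-critical. Put $X=ST^{\top}$, $E=X-M$ and $g=\|X\|_*-\|M\|_*$. Let $P$ and $Q$ project orthogonally onto the orthogonal complements of the column spaces of $S$ and $T$. Then $f(S,T)=\|X\|_*$ and
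\begin{equation}\label{eq:gap}
h(E)\leq g\leq(\rho-1)\|PMQ\|_*.
\end{equation}
Moreover, with $Z=U\Sigma^{1/2}$ and $Z'=V\Sigma^{1/2}$, there is $O\in\RR^{r\times p}$ with $OO^{\top}=I_r$ such that
\begin{equation}\label{eq:proc}
\|S-ZO\|_F^2+\|T-Z'O\|_F^2\leq2g+4\|U^{\top}EV\|_*.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:kkt}, $S^{\top}S=S^{\top}YT=T^{\top}T$. So there are compact singular value decompositions $S=\widehat U\Lambda R$ and $T=\widehat V\Lambda R$ with the same $\Lambda$ and $R$. Then $X=\widehat U\Lambda^2\widehat V^{\top}$ and $f(S,T)=\|X\|_*$. Also $Y\widehat V=\widehat U$ and $Y^{\top}\widehat U=\widehat V$, which gives $Y=\widehat U\widehat V^{\top}+PYQ$. The matrix $Y_0=\widehat U\widehat V^{\top}+\rho^{-1}PYQ$ has norm at most one. Since $X$ and $M$ agree on the support of $Y$,
\[
\|X\|_*=\lag Y,X\rag=\lag Y,M\rag=\lag Y_0,M\rag+(1-\rho^{-1})\lag Y,PMQ\rag\leq\|M\|_*+(\rho-1)\|PMQ\|_*.
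\]
Together with convexity, this proves~\eqref{eq:gap}.

Next put $N_{\pm}=(U^{\top}S\pm V^{\top}T)/2$, $G=N_+N_+^{\top}$ and $F=U^{\top}EV$. Then
\[
G\succeq N_+N_+^{\top}-N_-N_-^{\top}=\Sigma+\tfrac12(F+F^{\top}),
\]
so the positive part of $\Sigma-G$ has trace at most $\|F\|_*$. The Powers-St{\o}rmer inequality~\cite{PS70} states that $\|\Sigma^{1/2}-G^{1/2}\|_F^2\leq\|\Sigma-G\|_*$ for positive semidefinite matrices. Expanding its left side gives the second step in
\[
\|\Sigma^{1/2}N_+\|_*\geq\Tr(\Sigma^{1/2}G^{1/2})\geq\Tr\Sigma-\Tr(\Sigma-G)_+\geq\|M\|_*-\|F\|_*.
\]
The left side of~\eqref{eq:proc} equals $2\|X\|_*+2\|M\|_*-4\lag\Sigma^{1/2}N_+,O\rag$. Choosing $O$ with $\lag\Sigma^{1/2}N_+,O\rag=\|\Sigma^{1/2}N_+\|_*$ proves~\eqref{eq:proc}.
\end{proof}

In both theorems, it is enough to show that every $\rho$-critical point, with $\rho=p/(p-2D)$, has $X=M$. Indeed, $\kappa<\infty$ implies $h\geq0$ on the null space of $\PO$, so every feasible point has $f(S,T)\geq\|ST^{\top}\|_*\geq\|M\|_*$. By Lemmas~\ref{lem:mult}(a) and~\ref{lem:gap}, every local minimizer then attains this value. The same statement gives Corollary~\ref{cor:wd} through Lemma~\ref{lem:mult}(b). We keep the notation of Lemma~\ref{lem:gap} and note that $\PO(E)=0$.

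\begin{proof}[\bf Proof of Theorem~\ref{thm:kappa}]
From $PX=0$ and $XQ=0$ we get $P\Pi_UX\Pi_VQ=P(I-\Pi_U)X(I-\Pi_V)Q$. Substituting $X=M+E$ gives
\[
PMQ=P(E_{\perp}-\Pi_UE\Pi_V)Q.
\]
By~\eqref{def:kappa} and~\eqref{eq:gap},
\[
0\leq g\leq(\rho-1)\left(\|E_{\perp}\|_*+\|U^{\top}EV\|_*\right)\leq(\rho-1)\kappa\,h(E)\leq\frac{2D\kappa}{p-2D}\,g.
\]
The last coefficient is less than one, so $g=0$. Then $U^{\top}EV=0$ by~\eqref{def:kappa}, and~\eqref{eq:proc} gives $X=ZZ'^{\top}=M$.
\end{proof}

Near $p=2D$ the number $\rho$ is large, so we must show that $\|PMQ\|_*$ is a \emph{small} multiple of $g$. The null space property does this outside a small set of rows. On that set we use the KKT equations one row at a time.

\begin{proof}[\bf Proof of Theorem~\ref{thm:two}]
Since $p/(p-2D)\leq3/\eps$, we may take $\rho=3/\eps\geq3$. As $\eta\leq1/3$, the inequalities~\eqref{def:nsp}, \eqref{eq:kappaeta} and~\eqref{eq:gap} give
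\begin{equation}\label{eq:small}
\|U^{\top}EV\|_*\leq\inc{E}\leq\tfrac32\eta g\leq\tfrac12g.
\end{equation}
Put $d=2\sqrt g$. By~\eqref{eq:proc}, both $\|S-ZO\|_F$ and $\|T-Z'O\|_F$ are at most $d$. Using $(I-\Pi_V)Z'=0$, $QT=0$ and $YT=S$ in turn, we obtain
\begin{equation}\label{eq:three}
\|(I-\Pi_V)T\|_F\leq d,\qquad\|QZ'\|_F\leq d,\qquad\|YZ'-Z\|_F\leq(\rho+1)d.
\end{equation}
Because $M=M\Pi_V$ and $PX=0$, we have $PMQ=-PE\Pi_VQ$. Choose $\Gamma$ with $\|\Gamma\|\leq1$ and $\lag E\Pi_VQ,\Gamma\rag=\|E\Pi_VQ\|_*$, and set $A=\Gamma QV$. Then
\[
\|PMQ\|_*\leq\lag E,AV^{\top}\rag,\qquad\|A\|\leq1,\qquad\|A\|_F\leq\|QV\|_F\leq\frac{d}{\sqrt{\sigma_r(M)}}.
\]
Let $\beta=1/(2048\rho^3)$ and $b=\sqrt\tau/\beta\geq1$. Let $H=\{i:\|A_i\|>b\nu\}$, and let $I_H$ be the coordinate projection onto $H$.

\emph{Rows outside $H$.} The matrices $b^{-1}(I-I_H)A$ and $V$ lie in $\mathcal{A}$, so~\eqref{eq:small} gives
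\begin{equation}\label{eq:light}
\lag E,(I-I_H)AV^{\top}\rag\leq\tfrac32b\eta g.
\end{equation}

\emph{Rows in $H$.} We have $|H|b^2\nu^2\leq d^2/\sigma_r(M)$, and hence
\[
\|I_HZ\|_F^2\leq|H|\nu^2\sigma_1(M)\leq\beta^2d^2.
\]
For each row $i$, the equation $S=YT$ and feasibility give
\[
\|S_i\|^2=\sum_jY_{ij}X_{ij}=\sum_jY_{ij}M_{ij}=\lag Z_i,(YZ')_i\rag.
\]
Summing over $H$ and using~\eqref{eq:three},
\[
\|I_HS\|_F^2\leq\|I_HZ\|_F^2+\|I_HZ\|_F\|YZ'-Z\|_F\leq\beta(\beta+\rho+1)d^2\leq2\rho\beta d^2=\Big(\frac{d}{32\rho}\Big)^2.
\]
Also $\|I_HZ\|_F\leq\beta d\leq d/(32\rho)$. Since $T^{\top}Q=0$, we have $E\Pi_VQ=-ST^{\top}(I-\Pi_V)Q-ZZ'^{\top}Q$. By~\eqref{eq:three} again,
\begin{equation}\label{eq:heavy}
\lag E,I_HAV^{\top}\rag=\lag I_HE\Pi_VQ,\Gamma\rag\leq\left(\|I_HS\|_F+\|I_HZ\|_F\right)d\leq\frac{d^2}{16\rho}=\frac{g}{4\rho}.
\end{equation}

Combining~\eqref{eq:gap}, \eqref{eq:light} and~\eqref{eq:heavy} yields
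\[
0\leq g\leq\Big(\tfrac32\rho b\eta+\tfrac14\Big)g=\Big(3072\rho^4\sqrt\tau\,\eta+\tfrac14\Big)g\leq\tfrac12g,
\]
because $3072\cdot81\cdot10^{-6}<1/4$. Thus $g=0$, and $E=0$ by~\eqref{eq:small}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nsp}}\label{ss:nsp}

A matrix that vanishes on $\Omega_0$ can be large on a few rows and columns. We remove these at every scale and bound what remains by counting. The counting combines Maurey's empirical method, as used in~\cite{RV08,HR16}, with the sign representation used for the max-norm in~\cite{SS05}. We rely on two classical facts.
\begin{itemize}
\item \emph{Dual Sudakov inequality}~\cite{PT86}. For a norm $\|\cdot\|_0$ on $\RR^N$ and a standard Gaussian vector $z$, the Euclidean ball of radius $R$ can be covered by $\exp(CR^2(\mathbb{E}\|z\|_0)^2/s^2)$ balls of $\|\cdot\|_0$-radius $s$.
\item \emph{Grothendieck's inequality}, whose real constant is less than $2$~\cite{P12}. For finitely many vectors $a_i,a'_j$ in a Euclidean unit ball, there are jointly distributed random signs $\xi_i,\xi'_j$ with $\lag a_i,a'_j\rag=2\,\mathbb{E}\,\xi_i\xi'_j$ for all $i,j$.
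\end{itemize}

For an integer $m\geq1$, let $\mathcal{C}_m$ consist of all matrices obtained from
\begin{equation}\label{eq:decomp}
WW'^{\top}+BV^{\top}+UB'^{\top}
\end{equation}
by setting at most $m$ rows and at most $m$ columns to zero. Here $W,W'\in\RR^{n\times n}$ and $B,B'\in\RR^{n\times r}$ are such that the weights
\begin{equation}\label{eq:weights}
x_i=\|W_i\|^2+\nu\|B_i\|,\qquad y_j=\|W'_j\|^2+\nu\|B'_j\|
\end{equation}
satisfy $\sum_ix_i\leq1$, $\sum_jy_j\leq1$ and $x_i,y_j\leq1/m$. The $(i,j)$ entry of such a matrix has absolute value at most $x_i+y_j\leq2/m$.

\begin{lemma}\label{lem:cover}
Let $(8n^2)^{-1}\leq s\leq1/m$. There is a set $\mathcal{G}$ of matrices with $\log|\mathcal{G}|\lesssim\log n/(ms^2)$ such that every element of $\mathcal{C}_m$ is entrywise within $s$ of an element of $\mathcal{G}$.
\end{lemma}

\begin{proof}
Put $K=\log n/(ms^2)\geq m\log n$. There are at most $(n+1)^{2m}=e^{O(K)}$ choices of the rows and columns set to zero. It remains to approximate each term of~\eqref{eq:decomp} within $s/3$ by one of $e^{O(K)}$ matrices.

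We have $\|B\|_F^2\leq\nu^{-2}\sum_ix_i^2\leq1/(m\nu^2)$. The norm $B\mapsto\max_{i,j}|\lag B_i,V_j\rag|$ has Gaussian mean $O(\nu\sqrt{\log n})$. So the dual Sudakov inequality handles $BV^{\top}$, and likewise $UB'^{\top}$.

For $WW'^{\top}$, call row $i$ active if $\|W_i\|>\sqrt m\,s/3$, and define active columns in the same way from $W'$. An entry in an inactive row or column is at most $s/3$ in absolute value, and we replace it by zero. There are at most $9/(ms^2)$ active rows, and the same bound holds for columns. For these, round $\|W_i\|$ and $\|W'_j\|$ up to integer powers of two, $\alpha_i$ and $\alpha'_j$. These numbers lie between $\sqrt m\,s/3$ and $2/\sqrt m$, so each takes $O(\log n)$ values. The active sets and the rounded norms can therefore be chosen in $e^{O(K)}$ ways.

Apply Grothendieck's inequality to $W_i/\alpha_i$ and $W'_j/\alpha'_j$, and take independent copies $(\xi^{(l)},\xi'^{(l)})$, $l\geq1$, of the signs. With $C_1=1152$, put
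\[
N_i=\lceil C_1\alpha_i^2K\rceil,\quad N'_j=\lceil C_1\alpha_j'^2K\rceil,\quad N_{ij}=\min(N_i,N'_j),\quad\widehat W_{ij}=\frac{2\alpha_i\alpha'_j}{N_{ij}}\sum_{l=1}^{N_{ij}}\xi_i^{(l)}\xi_j'^{(l)}.
\]
Since $\alpha_i^2,\alpha_j'^2\leq4/m$, we have $N_{ij}\geq C_1\alpha_i^2\alpha_j'^2\log n/(4s^2)$. Hoeffding's inequality gives
\[
\mathbb{P}\left(|\widehat W_{ij}-\lag W_i,W'_j\rag|>s/3\right)\leq2\exp\left(-\frac{N_{ij}s^2}{72\alpha_i^2\alpha_j'^2}\right)\leq2n^{-4}.
\]
By a union bound, some realization is accurate on all active entries. Given the active sets and the rounded norms, $\widehat W$ is determined by the first $N_i$ signs of each active row and the first $N'_j$ signs of each active column. As $\sum_i\alpha_i^2\leq4$ and $\sum_j\alpha_j'^2\leq4$, there are at most $18/(ms^2)+8C_1K=O(K)$ such signs.
\end{proof}

Let $\ell=\lceil\log_2n\rceil$.

\begin{lemma}\label{lem:frob}
With probability at least $1-n^{-10}$, for every $m\in\{1,2,4,\dots,2^{\ell}\}$ and every $G\in\mathcal{C}_m$ that vanishes on $\Omega_0$,
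\[
\|G\|_F^2\lesssim\frac{\log^2n}{qm}.
\]
\end{lemma}

\begin{proof}
Fix $m$ and $s=s_l:=2^{-l}/m$ with $0\leq l\leq\ell$. Take $\mathcal{G}$ from Lemma~\ref{lem:cover} at accuracy $s/2$. For $\widehat G\in\mathcal{G}$, the set $\mathcal{I}(\widehat G)=\{(i,j):|\widehat G_{ij}|>s/2\}$ misses $\Omega_0$ with probability at most $\exp(-q|\mathcal{I}(\widehat G)|)$. So, with probability at least $1-n^{-12}$, every such set that misses $\Omega_0$ has size at most
\[
q^{-1}(\log|\mathcal{G}|+12\log n)\lesssim\frac{\log n}{qms^2}.
\]
There are $(\ell+1)^2\leq n^2$ pairs $(m,l)$, so this holds for all of them with probability at least $1-n^{-10}$.

Suppose $G$ vanishes on $\Omega_0$ and is entrywise within $s/2$ of $\widehat G$. Then $\mathcal{I}(\widehat G)$ misses $\Omega_0$ and contains every $(i,j)$ with $|G_{ij}|>s$. All entries of $G$ are at most $2s_0$ in absolute value, so
\[
\|G\|_F^2\leq\sum_{l=0}^{\ell}4s_l^2\,\#\{(i,j):|G_{ij}|>s_l\}+n^2s_{\ell}^2\lesssim\frac{\log^2n}{qm}+\frac1{m^2}\lesssim\frac{\log^2n}{qm}.\qedhere
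\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:nsp}]
Define the norm
\[
\mathcal{N}(E)=\min\left\{\|F\|_*+\nu\|B\|_{2,1}+\nu\|B'\|_{2,1}:E=F+BV^{\top}+UB'^{\top}\right\}.
\]
We claim that, on the event of Lemma~\ref{lem:frob}, every $E$ that vanishes on $\Omega_0$ satisfies
\begin{equation}\label{eq:contract}
\inc{E}\leq\theta\,\mathcal{N}(E),\qquad\theta=\frac{C_2\nu\log^2n}{\sqrt q},
\end{equation}
for a universal constant $C_2$. Assume $\mathcal{N}(E)=1$, and factor the optimal $F$ as $WW'^{\top}$ with $\|W\|_F^2=\|W'\|_F^2=\|F\|_*$. The weights~\eqref{eq:weights} then satisfy $\sum_ix_i\leq1$ and $\sum_jy_j\leq1$. Let $E^{(m)}$ be obtained from $E$ by zeroing the rows with $x_i>1/m$ and the columns with $y_j>1/m$. There are at most $m$ of each. Zeroing the corresponding rows of $W,B,W',B'$ as well shows that $E^{(m)}\in\mathcal{C}_m$. This matrix vanishes on $\Omega_0$, and $E^{(1)}=E$. Hence
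\[
E=\sum_{m=1,2,4,\dots,2^{\ell-1}}\left(E^{(m)}-E^{(2m)}\right)+E^{(2^{\ell})}.
\]
The term at scale $m$, including the last one, consists of some of the entries of $E^{(m)}$. It is supported on the union of at most $2m$ rows and $2m$ columns. For $A,A'\in\mathcal{A}$, each row and column of $AA'^{\top}$ has norm at most $\nu$. The inner product of this term with $AA'^{\top}$ is therefore at most $2\nu\sqrt m\,\|E^{(m)}\|_F\lesssim\nu\log n/\sqrt q$. Summing the $\ell+1$ terms proves~\eqref{eq:contract}.

We now bound $\mathcal{N}(E)$ in turn, starting from
\[
E=E_{\perp}-\Pi_UE\Pi_V+(EV)V^{\top}+U(E^{\top}U)^{\top}.
\]
The set $\mathcal{A}$ is the intersection of two norm balls, so its support function is the infimal convolution of the two dual norms. Thus $EV=F_1+B$ with
\[
\|F_1\|_*+\nu\|B\|_{2,1}=\max_{A\in\mathcal{A}}\lag EV,A\rag\leq\inc{E},
\]
which gives $\mathcal{N}((EV)V^{\top})\leq\inc{E}$. The same holds for the last term, and $\|\Pi_UE\Pi_V\|_*\leq\inc{E}$. So $\mathcal{N}(E)\leq\|E_{\perp}\|_*+3\inc{E}$. For $C_0=16C_2^2$ we have $\theta\leq\eta/4\leq1/4$, and~\eqref{eq:contract} yields
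\[
\inc{E}\leq\frac{\theta}{1-3\theta}\|E_{\perp}\|_*\leq\eta\|E_{\perp}\|_*.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ss:lower}

We first build a spurious minimizer of size $rk$, and then tile the $n\times n$ matrix with copies of it. View an $rk\times rk$ matrix as an array of $k\times k$ blocks indexed by $a,b\in\mathbb{Z}_r$. Let $\Omega_1$ consist of the off-diagonal entries of the diagonal blocks, and of all entries of the blocks $(a,b)$ with $b-a\in\{1,\dots,(r-1)/2\}$. For $a\neq b$, exactly one of the blocks $(a,b)$ and $(b,a)$ is observed; this is the source of the factor $2$. We have $D(\Omega_1)=(r+1)k/2-1$. Put
\[
\Pi_0=I_r\otimes\frac{J_k}{k},\qquad\Pi_1=I-\Pi_0,\qquad X_0=-k\Pi_1=I_r\otimes(J_k-kI_k).
\]
The matrix $X_0$ agrees with $I_r\otimes J_k$ off the main diagonal. It has rank $p=r(k-1)$, and $\|X_0\|_*=-\Tr X_0=rk(k-1)$.

\begin{lemma}\label{lem:gadget}
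The matrix $X_0$ is a strict local minimizer of the nuclear norm among the matrices of rank at most $p$ that agree with it on $\Omega_1$.
\end{lemma}

\begin{proof}
Let $X=X_0+E$ be such a matrix, with $\delta=\|E\|_F$ small. The implied constants below may depend on $r$ and $k$. The diagonal blocks of $E$ are diagonal matrices $E_{aa}=\diag(z_a)$, and for $a\neq b$ one of $E_{ab}$ and $E_{ba}$ is zero. Let $\bar z_a$ be the mean of the entries of $z_a\in\RR^k$.

The compression of $X$ to the range of $\Pi_1$ is invertible and has size $p$. Its Schur complement must therefore vanish, which gives
\[
\Pi_0E\Pi_0=-k^{-1}\Pi_0E\Pi_1E\Pi_0+O(\delta^3).
\]
In particular $\bar z_a=O(\delta^2)$. Take traces. On the left we get $\sum_a\bar z_a=k^{-1}\Tr E$. On the right, $\Pi_0$ and $\Pi_1$ are block diagonal, so $E_{ab}$ is paired only with $E_{ba}$, and the terms with $a\neq b$ vanish. Thus $\Tr(\Pi_0E\Pi_1E)=\sum_a(k^{-1}\|z_a\|^2-\bar z_a^2)$, and
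\begin{equation}\label{eq:trace}
-\Tr E=k^{-1}\sum_a\|z_a\|^2+O(\delta^3).
\end{equation}

Let $N=(X^{\top}-X)/2$ be the skew-symmetric part of $-X$. Then $\|N\|_F^2=\frac12\sum_{a\neq b}\|E_{ab}\|_F^2$. The matrix $e^{tN}$ is orthogonal. Since $N$ is normal with imaginary eigenvalues, $\|e^{tN}-I-tN\|_*\leq t^2\|N\|_F^2/2$. Taking $t=1/(2k)$ and using $\|X\|\leq2k$, we get
\[
\|X\|_*\geq\lag-X,e^{tN}\rag\geq-\Tr X+(t-kt^2)\|N\|_F^2=\|X_0\|_*-\Tr E+\frac{\|N\|_F^2}{4k}.
\]
With~\eqref{eq:trace}, this gives $\|X\|_*\geq\|X_0\|_*+\delta^2/(8k)-O(\delta^3)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let $m=n/(rk)$, so that each diagonal block of $M$ has size $mk$. In each such block, color the rows with $k$ colors, using each color $m$ times. We claim that the columns can be colored in the same proportions so that no entry of $\Omega_0$ in the block joins a row and a column of equal color.

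Call column $j$ compatible with row $i$ if $\Omega_0$ contains no entry $(i',j)$ of the block with $i'$ colored like $i$. Each column is incompatible with at most $mD(\Omega_0)\leq mk/2$ rows, and each row with at most that many columns. So the compatibility graph is a balanced bipartite graph in which every vertex is adjacent to at least half of the other side. By Hall's theorem it has a perfect matching. Giving each column the color of its partner proves the claim.

Label every row and every column by a triple $(a,c,l)\in\mathbb{Z}_r\times[k]\times[m]$: its block, its color, and a copy number. The rows and columns with copy number $l$ form an $rk\times rk$ submatrix of $M$ equal to $I_r\otimes J_k$. Let $\Omega$ be the union of $\Omega_0$ with the pattern $\Omega_1$ placed in each of these $m$ submatrices. It has the stated degree bound.

Write $X_0=S_0T_0^{\top}$ with $p$ columns and $f(S_0,T_0)=\|X_0\|_*$. Let row $(a,c,l)$ of $S$ be row $(a,c)$ of $S_0$, and define $T$ from $T_0$ in the same way. Then $ST^{\top}$ differs from $M$ only at entries whose row and column have the same block and the same color. No such entry lies in $\Omega$. So $(S,T)$ is feasible, and
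\[
f(S,T)=m\|X_0\|_*=(k-1)n=(k-1)\|M\|_*.
\]

Let $\mathcal{K}$ be the set of feasible points whose restriction to every copy has product $X_0$ and cost $\|X_0\|_*$. It is compact and contains $(S,T)$. The objective $f$ is the sum of the costs of the $m$ copies, and each cost is at least the nuclear norm of the corresponding product. By Lemma~\ref{lem:gadget}, $\mathcal{K}$ has a compact neighborhood $\mathcal{B}$ in which every feasible point satisfies $f\geq(k-1)n$, with equality only on $\mathcal{K}$. Thus $(S,T)$ is a local minimizer of~\eqref{def:bm}. It is not global, because a balanced factorization of $M$ has cost $n<(k-1)n$.

Finally, let $w_\lambda$ minimize $f_\lambda$ over $\mathcal{B}$. Then $f_\lambda(w_\lambda)/\lambda\leq(k-1)n$. So every limit point of $w_\lambda$ as $\lambda\downarrow0$ is feasible with $f\leq(k-1)n$, and hence lies in $\mathcal{K}$. For small $\lambda$, the point $w_\lambda$ is therefore interior to $\mathcal{B}$ and is a local minimizer of $f_\lambda$. It is not global, since $f_\lambda(w_\lambda)/\lambda\geq f(w_\lambda)\to(k-1)n$ while $\min f_\lambda/\lambda\leq n$.
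\end{proof}

\end{document}
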